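# Reproducing kernels generated by Gaussian mixtures as $L^2$-measures, and the exact decay for the Generalized Gaussian RBF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh gave a power series for the reproducing kernel of the space of entire functions that are square integrable against the Generalized Gaussian Radial Basis Function. We correct that series in dimension $d\ge2$, and we obtain an explicit expansion in exponential kernels for mixtures of Gaussians with a leading term. The covariance matrices of the mixture need not commute. For the Generalized Gaussian RBF we determine exactly when the expansion converges absolutely, and we find the optimal off-diagonal bound, including its polynomial factor. Both are governed by the zeros of a Dirichlet series. The optimal exponent is discontinuous at every rational value of the shape parameter and continuous at every transcendental one.

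## 1. Introduction

Used as a weight on $\mathbf C^d$, the Gaussian $e^{-|z|^2}$ generates the Fock space, whose reproducing kernel is $e^{\langle z,w\rangle}$ [15]. Karimi et al. [8] proposed a Generalized Gaussian RBF (GGRBF) with parameters $\sigma,\sigma_0$. Up to a dilation and a constant factor, it is the following function.

**Definition 1.1.** For $\theta=\sigma_0^2/\sigma^2>0$, the GGRBF weight is
$$W_\theta(z)=e^{-|z|^2}\exp\big(e^{-\theta|z|^2}\big)=\sum_{l\ge0}\frac{1}{l!}\,e^{-(1+l\theta)|z|^2}.$$

The main theorem of Singh [14, Theorem 3.5] writes the corresponding kernel $K$ as a power series with hypergeometric coefficients. Such a series does not reveal the size of the normalized kernel
$$\kappa(z,w)=\frac{|K(z,w)|}{\sqrt{K(z,z)K(w,w)}}.$$
General estimates for $\kappa$ are due to Christ [2], Delin [3], Lindholm [9], Marzo and Ortega-Cerdà [11], and recently Liu, Wang and Zeng [10]. Where they apply to our weights, they give at best $\kappa\le Ce^{-\varepsilon|z-w|}$.

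We find the kernel for a large class of Gaussian mixtures, and its exact decay for the GGRBF. Let $\beta(\theta)$ be the supremum of the real parts of the zeros of
$$D_\theta(s)=\sum_{l\ge0}\frac{(1+l\theta)^{-s}}{l!}.$$
We prove, for all $\theta>0$ and $d\ge1$, that a bound
$$\kappa(z,w)\le C\,(1+|z-w|)^{2(s-d)}\,e^{-|z-w|^2/4}\qquad(z,w\in\mathbf C^d)\tag{$*_s$}$$
holds **if and only if** $s\ge\beta(\theta)$. For comparison, the Gaussian weight has $\kappa=e^{-|z-w|^2/2}$. Outside a countable set of algebraic $\theta$, which we characterize, $\beta(\theta)$ is the real root of $D_\theta(s)=2$. On that set, which contains all positive rationals, it is strictly smaller.

Several of the tools are borrowed. Obtaining a weighted kernel by inverting a Toeplitz operator is the method of Engliš [5], also used in [10]. Our contour integral is a Lindelöf representation [6], and its link with the zeros of a Dirichlet series goes back to Riesz's criterion for the Riemann hypothesis [13]. Limits of vertical translates are Bohr's device. The sensitivity of zeros to rational relations among frequencies is known for exponential polynomials; see Avellar and Hale [1].

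Section 2 fixes notation. Section 3 proves the kernel formulas (Theorems 3.2 and 3.6), the decay estimates (Theorems 3.7 and 3.9) and the description of $\beta(\theta)$ (Theorem 3.10). Section 4 compares them with [14], and Section 5 lists what remains open.

## 2. Notation & Preliminaries

### 2.1. Truncated Exponential Notation

For an integer $N\ge0$ put $\exp_N(u)=\sum_{k\ge N}u^k/k!$. For $N\ge1$ this equals $\frac{u^N}{(N-1)!}\int_0^1(1-\tau)^{N-1}e^{\tau u}\,d\tau$. Hence, with $x_+=\max(x,0)$,
$$|\exp_N(u)|\le|u|^Ne^{(\operatorname{Re}u)_+},\qquad |\exp_N(u)|\le2^N\exp_N(\operatorname{Re}u)\ \text{ if }\operatorname{Re}u\ge|u|/2.\tag{1}$$

### 2.2. Vector and Tensor Notation

We write $\langle z,w\rangle=\sum z_j\overline{w_j}$. The symmetric tensor power $\operatorname{Sym}^k\mathbf C^d$ carries the inner product with $\langle z^{\otimes k},w^{\otimes k}\rangle=\langle z,w\rangle^k$. The Fock space $\mathcal F$ consists of the entire functions with $\|f\|^2=\pi^{-d}\int|f|^2e^{-|z|^2}dV<\infty$. Its kernel functions are $e_w(z)=e^{\langle z,w\rangle}$. Constants $C$ may depend on the weight, the dimension and the fixed exponents.

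### 2.3. Preliminaries

We use three classical theorems.

**Theorem 2.1** (Edwards [4]; see [7]). *Let $\Lambda\subset[1,\infty)$ be a multiplicative semigroup containing $1$. Suppose that $F(s)=\sum_{\lambda\in\Lambda}f_\lambda\lambda^{-s}$ converges absolutely at the real point $s_0$, and that $\inf_{\operatorname{Re}s>s_0}|F(s)|>0$. Then $(f_\lambda)$ has a convolution inverse $(g_\lambda)$ with $\sum|g_\lambda|\lambda^{-s_0}<\infty$.*

A *relation* among positive numbers $\lambda_1,\lambda_2,\dots$ is a finitely supported integer sequence $(n_l)$ with $\prod\lambda_l^{n_l}=1$.

**Theorem 2.2** (Kronecker). *The closure of $\{(\lambda_l^{-iy})_l:y\in\mathbf R\}$ in the product of unit circles consists of all $\chi$ such that $\prod\chi_l^{n_l}=1$ for every relation $(n_l)$.*

**Theorem 2.3** (Landau; [12, Lemma 15.1]). *Let $f\ge0$ be continuous. If $\int_1^\infty f(u)u^{-\zeta-1}du$ has a finite abscissa of convergence, then that real point is a singularity of the function defined by the integral.*

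## 3. Function space

Let $\Omega$ be the set of pairs $(A,c)$, where $c\in\mathbf C^d$ and $A$ is a Hermitian matrix with $A-I$ positive definite. For a finite signed Borel measure $\nu$ on $\Omega$, put
$$W(z)=e^{-|z|^2}+\int_\Omega e^{-\langle A(z-c),z-c\rangle}\,d\nu(A,c).$$
We assume that $W>0$ everywhere, and that one of the following holds $|\nu|$-almost everywhere:

- **(C)** $c=0$.
- **(G)** $\|A^{-1}\|\le q$ and $|c|\le(1-q)R$, for fixed $0<q<1$ and $R\ge0$.

Every finite mixture satisfies (G). Let $H_W$ be the space of entire functions of finite norm for $\langle f,g\rangle_W=\pi^{-d}\int f\bar g\,W\,dV$.

**Lemma 3.1.** *The formula*
$$Tf(z)=\int_\Omega\det A^{-1}\,e^{\langle z,c\rangle}f(c+A^{-1}z)\,d\nu(A,c)\tag{2}$$
*defines a bounded self-adjoint operator on $\mathcal F$, and $I+T$ is positive and invertible. The space $H_W$ has the reproducing kernel $K(\cdot,w)=(I+T)^{-1}e_w$, and $K(z,z)\asymp e^{|z|^2}$.*

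*Proof.* Put $h=We^{|z|^2}$. By dominated convergence, $h$ is continuous and tends to $1$ at infinity. It therefore lies between two positive constants, and $H_W=\mathcal F$ with equivalent norms.

Define $T$ by $\langle(I+T)f,g\rangle_{\mathcal F}=\langle f,g\rangle_W$. Then $\inf h\le I+T\le\sup h$, which gives every assertion except (2). For (2), take $g=e_z$ and use Fubini's theorem together with
$$\pi^{-d}\int f(c+v)\,e^{\langle z,c+v\rangle-\langle Av,v\rangle}\,dV(v)=\det A^{-1}\,e^{\langle z,c\rangle}f(c+A^{-1}z).$$
This identity is the reproducing formula of $\mathcal F$ in the variable $A^{1/2}v$. ∎

### 3.1. The Reproducing Kernel

For a word $\omega=((A_1,c_1),\dots,(A_m,c_m))\in\Omega^m$, put $\phi_0(w)=w$ and $\phi_j(w)=c_j+A_j^{-1}\phi_{j-1}(w)$. Define
$$M_\omega=(A_1\cdots A_m)^{-1},\qquad\Phi_\omega(z,w)=\det M_\omega\,\exp\Big(\langle z,\phi_m(0)\rangle+\sum_{j=1}^m\langle c_j,\phi_{j-1}(w)\rangle\Big).$$
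The empty word has $M_\omega=I$ and $\Phi_\omega=1$. Under (C), $\Phi_\omega$ is simply $\det M_\omega$.

**Theorem 3.2.** *For all sufficiently large $N$, the series*
$$S_N(z,w)=\sum_{m\ge0}(-1)^m\int_{\Omega^m}\Phi_\omega(z,w)\,\exp_N\big(\langle z,M_\omega w\rangle\big)\,d\nu^m(\omega)$$
*converges absolutely and locally uniformly, and the following hold.*

1. *Under (C), let $\mathbf D_k=I+\int\det A^{-1}\,(A^{-1})^{\otimes k}d\nu$ on $\operatorname{Sym}^k\mathbf C^d$. Then*
$$K(z,w)=S_N(z,w)+\sum_{k<N}\frac1{k!}\langle z^{\otimes k},\mathbf D_k^{-1}w^{\otimes k}\rangle .$$
2. *Under (G), $|K(z,w)-S_N(z,w)|\le Cr^Ce^{Rr}$, where $r=2+|z|+|w|$.*

*Proof.* (1) The map $v\mapsto\langle z^{\otimes k},v\rangle$ identifies $\operatorname{Sym}^k\mathbf C^d$ with the homogeneous polynomials of degree $k$. By (2), it carries $\mathbf D_k$ to $I+T$. So $\mathbf D_k$ is injective, hence invertible, and Lemma 3.1 gives
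$$K(z,w)=\sum_{k\ge0}\frac1{k!}\langle z^{\otimes k},\mathbf D_k^{-1}w^{\otimes k}\rangle.\tag{3}$$
By dominated convergence, $q_N=\int\det A^{-1}\|A^{-1}\|^Nd|\nu|<1$ for large $N$. For $k\ge N$ we have $\int\det M_\omega\|M_\omega\|^kd|\nu|^m\le q_N^m$, and thus
$$\mathbf D_k^{-1}=\sum_{m\ge0}(-1)^m\int\det M_\omega\,M_\omega^{\otimes k}\,d\nu^m.$$
The same bound allows us to insert this in (3) and sum over $k\ge N$ first.

(2) The integrand of (2) sends $e_u$ to $\det A^{-1}e^{\langle c,u\rangle}e_{c+A^{-1}u}$. By induction,
$$T^me_w(z)=\int\det M_\omega\,e^{\sum_j\langle c_j,\phi_{j-1}(w)\rangle}\,e_{\phi_m(w)}(z)\,d\nu^m=\int\Phi_\omega(z,w)\,e^{\langle z,M_\omega w\rangle}\,d\nu^m .$$
Also $|\phi_j(w)|\le R+q^j|w|$, so $\sum_j|\langle c_j,\phi_{j-1}(w)\rangle|\le mR^2+R|w|$. With $B=\max(2,\|\nu\|e^{R^2})$, it follows that
$$\int|\Phi_\omega|\,d|\nu|^m\le B^me^{Rr},\qquad\|T^me_w\|\le B^me^{R|w|+(R+q^m|w|)^2/2}.\tag{4}$$
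Take $N$ with $Bq^N<1$. Then $S_N$ converges by (1) and (4).

Let $n$ be the least integer with $q^nr\le1$, so that $B^{2n}\le Cr^C$. The identity $(I+T)^{-1}=\sum_{m<2n}(-T)^m+T^n(I+T)^{-1}T^n$ and (4) give
$$K(z,w)=\sum_{m<2n}(-1)^mT^me_w(z)+O(r^Ce^{Rr}).\tag{5}$$
Put $u=\langle z,M_\omega w\rangle$. For $m<2n$ we have $|e^u-\exp_N(u)|\le e\,r^{2N}$. For $m\ge2n$ we have $|u|\le q^{m-2n}$, so $|\exp_N(u)|\le e\,q^{N(m-2n)}$. By (4), the sum in (5) therefore differs from $S_N$ by $O(r^{2N}B^{2n}e^{Rr})$. ∎

From now on write
$$t=\langle z,w\rangle,\qquad x=\operatorname{Re}t,\qquad\Sigma=|z|^2+|w|^2,\qquad\delta=|z-w|.$$
Then $|t|\le\Sigma/2$, $\delta^2=\Sigma-2x$, and $\kappa\asymp|K|e^{-\Sigma/2}$.

**Corollary 3.3.** *If (G) holds and all the matrices $A$ are scalar, then $\kappa(z,w)\le Ce^{C\delta-\delta^2/4}$.*

*Proof.* By (4) and (5), $\kappa\le Ce^{-\delta^2/2}+Ce^{Cr+qx_+-\Sigma/2}$. If $x\le0$, then $\Sigma\le\delta^2\le2\Sigma$, and the claim follows. If $x>0$, then $qx-\Sigma/2\le-\delta^2/4-(1-q)\Sigma/4$, and the last term absorbs $Cr$. ∎

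### 3.2. Orthonormal Basis and Dirichlet Inversion

In the rest of Section 3 the weight is radial:
$$W(z)=e^{-|z|^2}+\int_{(1,\infty)}e^{-\lambda|z|^2}d\nu(\lambda).$$
Let $\alpha\in[-\infty,0]$ be the infimum of the real $s$ with $\int\lambda^{-s}d|\nu|<\infty$. Define
$$D(s)=1+\int\lambda^{-s}d\nu(\lambda)\quad(\operatorname{Re}s>\alpha),\qquad\beta=\sup\big(\{\alpha\}\cup\{\operatorname{Re}\rho:D(\rho)=0\}\big).$$
The function $D$ is bounded on each half-plane $\operatorname{Re}s\ge s_0>\alpha$. It tends uniformly to $1$ as $\operatorname{Re}s\to\infty$, so $\beta<\infty$.

Here $\mathbf D_k=D(k+d)I$. Lemma 3.1 and (3) give the following at once.

**Corollary 3.4.** *The numbers $D(k+d)$, $k\ge0$, are positive. The monomials $z^n/\sqrt{n!\,D(|n|+d)}$, over all multi-indices $n$, form an orthonormal basis of $H_W$, and*
$$K(z,w)=E(t),\qquad E(t)=\sum_{k\ge0}\frac{t^k}{k!\,D(k+d)}.$$

To sum this series we need a lower bound for $D$.

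**Lemma 3.5.** *Let $s_0>\alpha$ and $r>0$. Then $1/D$ is bounded on the set of points with $\operatorname{Re}s\ge s_0$ that are at distance at least $r$ from every zero of $D$. In particular, $1/D$ is bounded on $\operatorname{Re}s\ge s_0$ if $s_0>\beta$.*

*Proof.* Suppose $D(s_j)\to0$ along points of this set. Their real parts are bounded, so we may assume they converge to some $a\ge s_0$. By Montel's theorem, a subsequence of $D(\cdot+i\operatorname{Im}s_j)$ converges locally uniformly on $\operatorname{Re}s>\alpha$. The limit vanishes at $a$ and tends to $1$ at $+\infty$. By Hurwitz's theorem, the distance from $s_j$ to the zeros of $D$ tends to $0$ along this subsequence, a contradiction. ∎

Suppose that $\nu=\sum a_\lambda\delta_\lambda$ is purely atomic. On the semigroup $\Lambda$ generated by $1$ and the atoms, define the Dirichlet inverse by $\mu_1=1$ and
$$\mu_\lambda=\sum_{m\ge1}(-1)^m\sum_{\lambda_1\cdots\lambda_m=\lambda}a_{\lambda_1}\cdots a_{\lambda_m}\qquad(\lambda>1).$$
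For large real $s$ we have $\sum|a_\lambda|\lambda^{-s}<1$. So these sums converge absolutely, and $1/D(s)=\sum\mu_\lambda\lambda^{-s}$ when $\operatorname{Re}s$ is large.

**Theorem 3.6.** *Let $\nu$ be purely atomic and let $N\ge0$. The series in*
$$K(z,w)=\sum_{k<N}\frac{t^k}{k!\,D(k+d)}+\sum_{\lambda\in\Lambda}\frac{\mu_\lambda}{\lambda^d}\,\exp_N\Big(\frac t\lambda\Big)\tag{6}$$
*converges absolutely for all $z,w$ if and only if $N+d>\beta$. In that case (6) holds.*

*Proof.* By (1), and since $\exp_N(u)\ge u^N/N!$ for $u>0$, absolute convergence for all $t$ is equivalent to
$$\sum|\mu_\lambda|\lambda^{-N-d}<\infty.\tag{7}$$
If $N+d>\beta$, then (7) follows from Lemma 3.5, Theorem 2.1 and the uniqueness of convolution inverses.

Conversely, assume (7). By the identity theorem and continuity, $D(s)\sum\mu_\lambda\lambda^{-s}=1$ on $\operatorname{Re}s\ge N+d$. So $|D|$ is bounded below there. Since $D'$ is bounded on $\operatorname{Re}s\ge1/2$, a slightly larger half-plane is free of zeros. Thus $\beta<N+d$.

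Finally, the same identity at $s=k+d$, $k\ge N$, shows that the two sides of (6) have equal Taylor coefficients. ∎

### 3.3. Off-Diagonal Decay

**Theorem 3.7.** *Let $W$ be radial, with $\nu$ not necessarily atomic.*

1. *The bound $(*_s)$ holds for every $s>\beta$.*
2. *If $D$ has a zero, then $(*_s)$ fails for every $s<\beta$.*
3. *If $D$ has a zero, $\nu\ge0$ and $s<\beta$, then $|z|^{2(d-s)}K(z,-z)$ is unbounded both above and below as $|z|\to\infty$.*

*Proof.* **Step 1.** We show, for any real $s$, that $(*_s)$ follows from
$$|E(-u)|\le C|u|^{s-d}\qquad(|u|\ge1,\ |\arg u|\le\pi/3).\tag{8}$$
By Theorem 3.2(1), for some $N\ge1$,
$$E(t)=P(t)+\int_{(0,1]}\tau^{-N}\exp_N(\tau t)\,d\xi(\tau).$$
Here $P$ is a polynomial of degree less than $N$, and $\xi$ is a signed measure of total variation at most $\sum_mq_N^m<\infty$. By (1), $|E(t)|\le C(1+|t|)^Ne^{x_+}$ for all $t$, and $|E(t)|\le Ce^x$ when $x\ge|t|/2$. There are three cases.

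- If $x\ge\Sigma/4$, then $x\ge|t|/2$, so $\kappa\le Ce^{-\delta^2/2}$.
- If $|x|<\Sigma/4$, then $x_+-\Sigma/2=-\delta^2/4-(\Sigma-2|x|)/4$. So $\kappa\le C(1+\Sigma)^Ne^{-\Sigma/8}e^{-\delta^2/4}$, which suffices because $\delta^2\le2\Sigma$.
- If $x\le-\Sigma/4$, then $|\arg(-t)|\le\pi/3$ and $|t|\asymp\delta^2$. Now use (8) and $e^{-\Sigma/2}\le e^{-\delta^2/4}$.

**Step 2.** Put $G(\zeta)=\Gamma(d-\zeta)/D(\zeta)$ and $b_k=(-1)^k/(k!\,D(k+d))$. The residue of $G$ at $d+k$ is $-b_k$. For non-integer $s>\beta$ and $|\arg u|\le\pi/3$, we claim that
$$E(-u)=\sum_{0\le k<s-d}b_ku^k+\frac1{2\pi i}\int_{\operatorname{Re}\zeta=s}G(\zeta)\,u^{\zeta-d}\,d\zeta.\tag{9}$$
By Lemma 3.5 and Stirling's formula, the integrand decays exponentially in $|\operatorname{Im}\zeta|$. Move the line to $\operatorname{Re}\zeta=d+n+\frac12$ and collect the residues. The new integral tends to $0$ as $n\to\infty$, because
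$$|\Gamma(-n-\tfrac12+iy)|\le\frac{2}{n!}|\Gamma(\tfrac12+iy)|.$$
This proves (9), and (9) gives (8). Since $(*_s)$ becomes weaker as $s$ increases, part (1) follows.

**Step 3.** Choose an integer $n\ge1$ with $d+n-1>\beta$. Formula (9) holds for every $s\in(d+n-1,d+n)$. By Mellin inversion, in the corresponding strip,
$$G(\zeta)=\int_0^\infty\Big(E(-u)-\sum_{k<n}b_ku^k\Big)u^{d-\zeta-1}\,du.$$
Integrate termwise on $(0,1)$, and integrate the polynomial on $(1,\infty)$. This yields
$$\int_1^\infty E(-u)\,u^{d-\zeta-1}\,du=G(\zeta)-\sum_{k\ge0}\frac{b_k}{k+d-\zeta}.\tag{10}$$
The right side is meromorphic on $\operatorname{Re}\zeta>\alpha$. The poles at the points $k+d$ cancel, so its poles are exactly the zeros of $D$.

If $D$ has a zero, then $\beta>\alpha$, and it suffices to treat $\alpha<s<\beta$. Taking $w=-z$ in $(*_s)$ gives $E(-u)=O(u^{s-d})$ as $u\to+\infty$. The left side of (10) is then holomorphic on $\operatorname{Re}\zeta>s$. This is impossible, since that half-plane contains a zero of $D$. Part (2) follows.

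For part (3), suppose that $f(u)=Cu^s\pm u^dE(-u)\ge0$ on $[1,\infty)$ for one choice of sign. Since $\nu\ge0$, the function $D$ has no real zero. By (10), $\int_1^\infty f(u)u^{-\zeta-1}du$ has no real singularity greater than $s$. By Theorem 2.3 it converges on $\operatorname{Re}\zeta>s$, which gives the same contradiction. ∎

### 3.4. The Endpoint for the GGRBF

Now let $W=W_\theta$ and $\lambda_l=1+l\theta$. Then $D=D_\theta$, $\alpha=-\infty$ and $\beta=\beta(\theta)$.

Since $\lambda_l^n\le n!\,e^{\lambda_l}$, we have $|D(s)|\le C\,n!$ for $|s|\le n$. So $D$ is entire of order at most one. If it had no zero, Hadamard's theorem would give $D(s)=e^{as+b}$. This is impossible, because $D$ is nonconstant and $D(+\infty)=1$. Hence $D$ has a zero and $\beta$ is finite.

To reach $s=\beta$ we show that the zeros near the line $\operatorname{Re}s=\beta$ are uniformly simple.

**Lemma 3.8.** *There is $\varepsilon>0$ such that $|D'(\rho)|\ge\varepsilon$ at every zero $\rho$ of $D$ with $\operatorname{Re}\rho\ge\beta-\varepsilon$.*

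*Proof.* Let $X$ be the compact set in Theorem 2.2 for the sequence $(\lambda_l)_{l\ge1}$. For $\chi\in X$ put
$$D^\chi(s)=1+\sum_{l\ge1}\frac{\chi_l\lambda_l^{-s}}{l!}.$$
This is a locally uniform limit of vertical translates of $D$. By Hurwitz's theorem, it has no zero in $\operatorname{Re}s>\beta$. If the lemma fails, compactness gives $\chi\in X$ such that $D^\chi$ has a zero of order $m\ge2$ at $\beta$.

We construct integers $v_l=O(l)$ such that $\sum n_lv_l=0$ for every relation $(n_l)$, and
$$\eta:=\sum_{l\ge1}\frac{v_l\chi_l\lambda_l^{-\beta}}{l!}\ne0.$$
If $\theta$ is transcendental, there is no nonzero relation. In that case take $v_1=1$ and all other $v_l=0$.

If $\theta$ is algebraic, choose an integer $Q\ge1$ such that $Q\theta$ is an algebraic integer. Let $\operatorname{Nm}$ be the norm of $\mathbf Q(\theta)$. Then $P(l)=\operatorname{Nm}(Q\lambda_l)$ is a nonconstant integer polynomial in $l$, nonzero for $l\ge1$. The values of such a polynomial have infinitely many prime divisors. So there are arbitrarily large primes $p\nmid Q\operatorname{Nm}(Q\theta)$ with a prime ideal $\mathfrak p\mid p$ that divides some $Q\lambda_l$.

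Let $v_l$ be the $\mathfrak p$-adic valuation of $\lambda_l$. It annihilates all relations, and
$$0\le v_l\le\log_2|P(l)|\le Cl,$$
with $C$ independent of $p$. If $v_l$ and $v_{l'}$ are both positive, then $(l-l')Q\theta\in\mathfrak p$, so $p\mid l-l'$.

Let $j$ be the least index with $v_j>0$. We have $\lambda_{j+k}/\lambda_j\le1+k\theta$ and $(j+k)\,j!/(j+k)!\le1/(k-1)!$. Therefore
$$j!\,\lambda_j^\beta\,|\eta|\ge1-C\sum_{k\ge p}\frac{(1+k\theta)^{|\beta|}}{(k-1)!},$$
which is positive for large $p$. This completes the construction.

For $\tau>0$, the two sequences $\chi^\pm_l=\chi_le^{\pm i\tau^mv_l}$ belong to $X$. Write $D^\chi(s)=a(s-\beta)^m+\cdots$ with $a\ne0$. As $\tau\downarrow0$,
$$\tau^{-m}D^{\chi^\pm}(\beta+\tau u)\longrightarrow au^m\pm i\eta$$
locally uniformly in $u$. The roots of the two limits together are the solutions of $u^{2m}=-\eta^2/a^2$. Since $2m\ge4$, one of them has positive real part. By Hurwitz's theorem, some $D^{\chi^\pm}$ has a zero in $\operatorname{Re}s>\beta$, a contradiction. ∎

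**Theorem 3.9.** *For every $\theta>0$ and $d\ge1$, the kernel of $H_{W_\theta}$ satisfies $(*_s)$ if and only if $s\ge\beta(\theta)$.*

*Proof.* By Theorem 3.7 and Step 1 of its proof, it remains to prove (8) with exponent $\beta-d$. Fix $s>\beta$ such that $(\beta,s]$ contains no integer, and start from (9). Its polynomial part has degree at most $\beta-d$.

The function $D''$ is bounded on right half-planes. By Lemma 3.8 and Taylor's formula, the zeros with $\operatorname{Re}\rho\ge\beta-\varepsilon$ are therefore uniformly separated. None of them is real. So we can choose $r>0$ with $3r<\min(\varepsilon,s-\beta)$ such that the poles of $G$ in the strip $|\operatorname{Re}\zeta-\beta|\le3r$ are more than $4r$ apart. These poles are simple and have real part at most $\beta$.

Let $Z$ be the set of poles with $\beta-r<\operatorname{Re}\zeta\le\beta$. Let $\gamma$ be the boundary of
$$\{\operatorname{Re}\zeta>\beta\}\cup\bigcup_{\rho\in Z}\{|\zeta-\rho|<r\}.$$
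The contour $\gamma$ lies in $\beta-2r\le\operatorname{Re}\zeta\le\beta$ and stays at distance at least $r$ from all poles. Its length in a horizontal band of height one is uniformly bounded.

By Lemma 3.5, $1/D$ is bounded on $\gamma$. It is also uniformly bounded on the segments $[\beta+iy,s+iy]$ with $\beta+iy\in\gamma$, because moving to the right increases the distance to every zero. We may therefore move the line in (9) to $\gamma$, collecting the residues at $Z$.

For $u$ as in (8), Stirling's formula gives
$$|\Gamma(d-\zeta)u^{\zeta-d}|\le C|u|^{\beta-d}e^{-|\operatorname{Im}\zeta|/2}$$
on $\gamma$ and at the zeros of $D$ in $Z$. So the integral over $\gamma$ is $O(|u|^{\beta-d})$. By Lemma 3.8 and the separation of the zeros, the sum of the residues $\Gamma(d-\rho)u^{\rho-d}/D'(\rho)$ has the same bound. So does the residue at an integer point of $Z$, if there is one. ∎

### 3.5. The Value of the Exponent

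On the real line $D_\theta$ is strictly decreasing, with $D_\theta(0)=e$ and $D_\theta(+\infty)=1$. Hence the equation $D_\theta(s)=2$ has a unique real root $\beta_*(\theta)>0$, which depends continuously on $\theta$.

Call $\theta$ *resonant* if the numbers $1+l\theta$, $l\ge1$, have a relation $(n_l)$ with $\sum n_l$ odd.

**Theorem 3.10.**

1. *We have $\beta(\theta)\le\beta_*(\theta)$, with equality if and only if $\theta$ is not resonant.*
2. *Every positive rational number is resonant, and every resonant number is algebraic.*
3. *For every $\theta_0>0$, $\beta(\theta)\to\beta_*(\theta_0)$ as $\theta\to\theta_0$ with $\theta\ne\theta_0$. Thus $\beta$ is discontinuous exactly at the resonant numbers.*
4. *As $\theta\downarrow0$, $\theta\,\beta(\theta)\to\log(1/\log2)$.*

*Proof.* (1) If $\operatorname{Re}s>\beta_*$, then $|D_\theta(s)-1|<1$. So $\beta\le\beta_*$.

By Theorem 2.2, $\theta$ is not resonant exactly when there are real $y_j$ with $\lambda_l^{-iy_j}\to-1$ for every $l\ge1$. Given such $y_j$, we have $D_\theta(s+iy_j)\to2-D_\theta(s)$ locally uniformly. The limit vanishes at $\beta_*$, so Hurwitz's theorem gives $\beta=\beta_*$.

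Conversely, let $x_j+iy_j$ be zeros with $x_j\to\beta_*$. Then
$$\sum_{l\ge1}\frac{\lambda_l^{-x_j}}{l!}\big(1+\operatorname{Re}\lambda_l^{-iy_j}\big)=D_\theta(x_j)-2\longrightarrow0.$$
All terms are nonnegative, so $\lambda_l^{-iy_j}\to-1$ for every $l\ge1$.

(2) If $\theta=a/b$ with positive integers $a,b$, then $\lambda_b^2=(1+a)^2=\lambda_{b(a+2)}$. This is a relation with $\sum n_l=1$.

For any nonzero finitely supported $(n_l)$, the rational function $\prod(1+lY)^{n_l}\in\mathbf Q(Y)$ is nonconstant. It therefore equals $1$ at only finitely many points, all of them algebraic.

(3) Let $\theta_j>0$ tend to $\theta_0\ge0$, with $\theta_j\ne\theta_0$. Fix $L$. Let $m_j$ be the Haar probability measure of the closure of $\{((1+l\theta_j)^{-iy})_{l\le L}:y\in\mathbf R\}$ in the $L$-torus. Its Fourier coefficient at $n\in\mathbf Z^L$ is $1$ if $n$ is a relation for $\theta_j$, and $0$ otherwise.

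By the finiteness shown in (2), a fixed $n\ne0$ is not a relation for $\theta_j$ once $j$ is large. So $m_j$ tends weakly to the Haar measure of the whole torus. In particular, its support eventually meets any given neighbourhood of $(-1,\dots,-1)$. Letting $L$ grow slowly with $j$, we obtain real $y_j$ such that
$$(1+l\theta_j)^{-iy_j}\to-1\qquad\text{for every }l\ge1.\tag{11}$$

If $\theta_0>0$, then $D_{\theta_j}(s+iy_j)\to2-D_{\theta_0}(s)$ locally uniformly. Hurwitz's theorem gives $\liminf\beta(\theta_j)\ge\beta_*(\theta_0)$. The matching upper bound follows from (1) and the continuity of $\beta_*$.

(4) Use (11) with $\theta_0=0$. By dominated convergence, locally uniformly on $\operatorname{Re}s>0$,
$$D_{\theta_j}(s/\theta_j)\to\exp(e^{-s}),\qquad D_{\theta_j}(s/\theta_j+iy_j)\to2-\exp(e^{-s}).$$
The first limit gives $\theta_j\beta_*(\theta_j)\to\log(1/\log2)$. The second, with Hurwitz's theorem, gives $\liminf\theta_j\beta(\theta_j)\ge\log(1/\log2)$. Now apply (1). ∎

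## 4. Examples and Results Comparison

### 4.1. The formula of Singh

With the parameters and normalization of [14], Corollary 3.4 gives the kernel
$$2^de^{1-d}\sum_n\frac{\sigma^{2|n|}z^n\overline w^{\,n}}{n!\,D_\theta(|n|+d)}.$$
The hypergeometric value $\mathcal F_{k,1/\theta,1}$ of [14] equals $D_\theta(k+1)$. So [14, Theorem 3.5] has $\prod_iD_\theta(n_i+1)$ where we have $D_\theta(|n|+d)$.

For $d=1$ the two formulas agree up to a factor $2$. For $d\ge2$ they are not proportional. To see this, compare $n=(2,0,\dots)$ with $n=(1,1,0,\dots)$, and note that $D_\theta(1)D_\theta(3)>D_\theta(2)^2$ by the Cauchy–Schwarz inequality. The series in [14] belongs to the product weight $\prod_iW_\theta(z_i)$, which differs from the radial weight defined there.

### 4.2. Examples

**Example 1.** If $\theta\ge1$, then $D_\theta(1)\le e-1<2$, so $\beta(\theta)<1$. Hence (6) holds with $N=0$ in every dimension. For $\sigma_0=\sigma$ it reads
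$$K(z,w)=e^t-\frac{e^{t/2}}{2^d}-\frac12\,\frac{e^{t/3}}{3^d}+\frac56\,\frac{e^{t/4}}{4^d}-\frac1{24}\,\frac{e^{t/5}}{5^d}+\cdots .$$
As $\theta\downarrow0$ with $d$ fixed, the least admissible $N$ is asymptotic to $\theta^{-1}\log(1/\log2)$.

**Example 2.** The algebraic number $\sqrt2$ is not resonant. Conjugating a relation gives $\prod(1-l\sqrt2)^{n_l}=1$. Every base is negative, so $\sum n_l$ is even.

**Example 3.** For $W=e^{-|z|^2}+ae^{-\lambda|z|^2}$ with $a>0$ and $\lambda>1$, we have $D(s)=1+a\lambda^{-s}$ and $\beta=\log a/\log\lambda$. So every real number occurs as the threshold in Theorem 3.7.

## 5. Future Directions

**Future Direction 5.1.** For mixtures with several centres, Theorem 3.2 determines the kernel only up to a function of exponential type. We have not identified that function, nor the best factor to replace $e^{C|z-w|}$ in Corollary 3.3.

**Future Direction 5.2.** Lemma 3.8 uses the arithmetic of the numbers $1+l\theta$ and the factorial decay of the masses. For a general radial mixture, the case $s=\beta$ of Theorem 3.7 is left open. We also have no closed formula for $\beta(\theta)$ at resonant $\theta$.
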